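# Coordination Mechanisms with Rank-Based Utilities: Nearly Tight Hardness for Two Identical Machines and a Global Priority List

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coordination mechanism with rank-based utilities, every machine processes its jobs according to a priority list. Every job selects a machine so as to minimize the rank of its completion time. Lavie and Tamir showed that for unit-length jobs on two machines, the existence of a pure Nash equilibrium (NE) can be decided in linear time. We study how far this result extends beyond unit lengths.

We first prove that the problem is NP-complete on any fixed number $m\ge2$ of identical machines with a global priority list, even if all job lengths are within a factor $1+\epsilon$ of each other. On two identical machines it is also NP-complete under the LPT policy.

We then consider integer lengths with sum $N$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $N^{o(\log N/\log\log N)}$, already for two identical machines with a global list. This bound is nearly tight: time $N^{O(\log N)}$ suffices for any fixed number of identical machines and arbitrary lists. Thus, under ETH, the two-machine problem is neither solvable in pseudo-polynomial time nor strongly NP-hard.

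## 1 Introduction

A coordination mechanism [3] gives every machine a scheduling policy and lets the jobs choose their machines. The simplest setting has identical machines that share one priority list. If jobs only minimize their completion times, finding an equilibrium is easy: scan the list and put each job on a least loaded machine. This works because no job cares about the jobs below it in the list.

Lavie and Tamir [12] introduced coordination mechanisms with *rank-based utilities*, in which a job primarily wants to finish ahead of the other jobs. These games may have no pure Nash equilibrium. They proved that deciding existence is NP-complete, using an unbounded number of machines with machine-dependent lists. They also gave linear-time decision algorithms for two machines and unit-length jobs. This leaves open whether few machines, or a common list, make the problem tractable for other lengths.

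We show that the problem is hard even when both restrictions are imposed. The reason is that a job now cares about the jobs below it, since it may stay on a machine only to keep them behind it. A long job can in this way impose a condition on a distant part of the schedule. We show that logarithmically many such conditions can be pending at the same time, and that on a fixed number of machines no more can be. This gives nearly matching quasi-polynomial bounds.

### 1.1 Notation and Problem Statements

A game $G$ has a set $J$ of $n$ jobs and $m$ identical machines $M_1,\dots,M_m$. Job $j$ has a positive integer length $p_j$. Let $N=\sum_jp_j$ and $\rho=p_{\max}/p_{\min}$. Machine $M_i$ has a priority list $\pi_i$, which is a total order of $J$.

A profile $s$ assigns every job to a machine. Each machine processes its jobs in the order of its list, from time $0$ and without idle time. Let $C_j(s)$ be the completion time of $j$. Let $\theta(x)$ be $1$, $\frac12$ or $0$ when $x$ is positive, zero or negative, respectively. The rank of $j$ is
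$$rank_j(s)=1+\sum_{j'\ne j}\theta\big(C_j(s)-C_{j'}(s)\big).$$
Thus tied jobs share their average rank, as in [12].

A migration of $j$ is *beneficial* if it reduces the rank of $j$, or keeps the rank and reduces $C_j$. A job is *stable* if it has no beneficial migration. A profile is a NE if all jobs are stable. The *existence problem* asks whether a given game has a NE.

We write $\mathcal G^{Pm}$ for the class of games on $m$ identical machines, and $\mathcal G^{Pm,global}$ for its subclass in which all the lists are equal. With a global list, the jobs before and after $j$ in the list are its *predecessors* and *successors*. The *LPT policy* is the global list that sorts the jobs by non-increasing length, breaking ties by index.

An algorithm is *pseudo-polynomial* if it runs in time $N^{O(1)}$. ETH states that for some $c>0$, 3-SAT on $x$ variables cannot be solved in time $O(2^{cx})$. Logarithms are in base $2$.

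### 1.2 Unit-Length vs. Arbitrary-Length Jobs

A game in $\mathcal G^{P2,global}$ with unit-length jobs has a NE iff $n$ is odd [12]. Two examples show what changes with other lengths.

Let the list be $\langle1,2,3,4,5\rangle$, with lengths $10,11,15,18,12$. Assign jobs $1,4$ to $M_1$ and jobs $2,3,5$ to $M_2$. By moving to $M_1$, job $3$ would reduce its completion time from $26$ to $25$. However, job $5$ would then complete at time $23$ and overtake it, so job $3$ stays. This profile is a NE, and so is the greedy profile, which has jobs $1,3,5$ on $M_1$. Job $3$ therefore has a free choice, and the choice affects the loads seen by later jobs. Our reductions are built from such choices.

Next, let the list be $\langle1,2,3,4\rangle$, with lengths $5,2,6,4$. Assigning jobs $1,4$ to $M_1$ and jobs $2,3$ to $M_2$ gives a NE with ranks $2,1,3,4$. If jobs $1$ and $3$ exchange machines, their ranks improve to $1$ and $2$. Hence the remark in the conclusions of [12], that with a global list every NE is strong, does not hold for arbitrary lengths.

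### 1.3 Related Work

Coordination mechanisms were introduced by Christodoulou et al. [3], who analyzed the LPT policy. Immorlica et al. [8] studied further policies. When jobs minimize completion times, a NE always exists on identical machines [4, 14], whereas on related machines the existence problem is NP-complete [14]. Borenstein and Tamir [2] proved NP-completeness on identical machines when the length of a job depends on its starting time.

Rosner and Tamir [15] studied rank-based utilities on machines without priority lists. The closest work is that of Lavie and Tamir [12], whose hardness result holds for lengths in $\{1,2\}$. We know of no earlier hardness result in their model for a fixed number of identical machines or for a global list.

Our ETH bound passes through binary constraint satisfaction with few constraints. This approach is due to Marx [13] and was simplified by Karthik et al. [11]. The use of Beneš networks for this purpose is due to Curticapean et al. [5]. Claim 4.5 adapts their argument, because we need the number of constraints to grow with the formula. Encoding choices in the digits of large numbers goes back to Karp [10].

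Our algorithm keeps one pointer in each priority list. A similar state description is used for sequential allocation by Flammini and Gilbert [7].

### 1.4 Our Results

Section 2 gives the stability conditions used throughout. Sections 3–5 prove the following bounds on the existence problem. The first row is included for comparison.

| Class | Job lengths | Complexity | Source |
|---|---|---|---|
| $\mathcal G^{P2}$ | unit | linear time | [12] |
| $\mathcal G^{Pm,global}$, fixed $m\ge2$ | binary, $\rho\le1+\epsilon$ | NP-complete | Theorem 3.1 |
| $\mathcal G^{P2}$ with LPT | binary | NP-complete | Theorem 3.4 |
| $\mathcal G^{P2,global}$ | unary | no $N^{O(1)}$ algorithm unless FPT = W[1] | Theorem 4.1 |
| $\mathcal G^{P2,global}$ | unary | no $N^{o(\log N/\log\log N)}$ algorithm under ETH | Theorem 4.1 |
| $\mathcal G^{Pm}$, fixed $m$ | any integers | time $N^{O(1+\log\rho)}\le N^{O(\log N)}$ | Theorem 5.1 |

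The algorithm also limits how far the hardness results can be strengthened. For fixed $m$, bounded $\rho$ gives pseudo-polynomial time, and lengths in $\{1,2\}$ give polynomial time. So, unless P = NP, Theorem 3.1 needs large numbers, and the hardness theorem of [12] needs an unbounded number of machines.

## 2 Stability Conditions

Consider a job $j$ of length $p$ and one possible migration of $j$. Let $A$ be its current starting time, let $B$ be its starting time after the migration, and let $d=A-B$. The first claim shows that competition matters only when $|d|$ is small.

**Claim 2.1.** *In any game in $\mathcal G^{Pm}$, the migration is beneficial if $d>p-p_{\min}$, and is not beneficial if $-d>p-p_{\min}$.*

**Proof:** Let $d>p-p_{\min}\ge0$. The migration reduces the completion time of $j$ to $B+p$. The only other jobs that complete earlier than before are those that were behind $j$ on its machine. They complete no earlier than $A+p_{\min}>B+p$, so they remain behind $j$. Hence the rank of $j$ does not increase, and the migration is beneficial.

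If $-d>p-p_{\min}$, then the reverse migration is beneficial by the first part, so this one is not. ∎

In the rest of this section the game is in $\mathcal G^{P2,global}$. Define
$$\alpha=\sum_{\substack{j'\text{ a successor of }j\\ \text{on the other machine}}}\theta(A+p-C_{j'}),\qquad \beta=\sum_{\substack{j'\text{ a successor of }j\\ \text{on the machine of }j}}\theta(B+2p-C_{j'}).$$
Here $\alpha$ counts the successors that are now ahead of $j$, and $\beta$ counts those that would be ahead of $j$ after it migrates.

**Claim 2.2.** *If $|d|<p$, then $j$ is stable iff either $\beta>\alpha$, or $\beta=\alpha$ and $d\le0$.*

**Proof:** The predecessors of $j$ complete by time $\max(A,B)<\min(A,B)+p$. They are therefore strictly ahead of $j$ in both profiles. Before the migration, the successors contribute $\alpha$ to the rank of $j$.

After the migration, $j$ completes at time $B+p$. The successors on its new machine are behind it, and a successor $j'$ on its old machine completes at time $C_{j'}-p$. So the successors contribute $\beta$. The rank changes by $\beta-\alpha$, and the completion time changes by $-d$. ∎

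All our reductions are based on games of the following form.

**Definition 2.1.** In a *block game*, the global list is a concatenation of *blocks*. A block consists of one job, its *leader*, and then one or more *followers*. Every length has the form $p_j=\ell_jK+\eta_j$, where the *size* $\ell_j$ is a positive integer and the *perturbation* $\eta_j$ is an integer. We require that:

1. The size of each leader equals the total size of its followers. This number is the size of the block.
2. $K\ge10E$, where $E=\sum_j|\eta_j|>0$.

A profile is *aligned* if no follower is on the machine of its leader.

Note that $p_{\min}\ge9E$ in a block game. For a leader in an aligned profile, $d$ is the load of its machine minus the load of the other machine, counting only earlier blocks. Let $d'$ be the same difference when its own block is counted as well.

**Claim 2.3.** *In a block game:*

1. *A profile is a NE iff it is aligned and all leaders are stable.*
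2. *In an aligned profile, a leader with $q$ followers has $|d|<p$ and $\alpha=q-1+\theta(d')$.*
3. *In an aligned profile, a leader with a single follower of the same length is stable if $d<0$.*

**Proof:** Let $y$ be a follower such that no earlier follower is on the machine of its own leader. Count only the predecessors of $y$. Their total size on the machine of $y$'s leader exceeds their total size on the other machine by at least $\ell_y$. So the two possible starting times of $y$ differ by at least $p_y-E>p_y-p_{\min}$. By Claim 2.1, $y$ is stable iff it avoids the machine of its leader. Hence all followers are stable in an aligned profile, and in any other profile the first misplaced follower is unstable. This proves part 1.

In an aligned profile, every block gives the same total size to both machines. Thus $|d|,|d'|\le E<p_{\min}$. The last follower completes at time $A+p-d'$ and contributes $\theta(d')$ to $\alpha$. The earlier followers complete before the leader, and the later jobs on their machine complete after it. This proves part 2.

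In part 3 we have $d'=d<0$. So $\alpha=0$, and Claim 2.2 applies. ∎

## 3 Computational Complexity - Binary Job Lengths

A profile can be tested for stability in polynomial time, so the existence problem is in NP. Both reductions in this section are from PARTITION, which is NP-complete [10]. Its input is a list of positive integers $w_1,\dots,w_\nu$. The question is whether $\sum_i\sigma_iw_i=0$ for some signs $\sigma_i\in\{-1,1\}$.

Let $v_i=4w_i$ and $R=2+\sum_iv_i$. For any choice of signs, the number
$$g(\sigma)=\Big|1+\sum_i\sigma_iv_i\Big|$$
is odd and smaller than $R$. It equals $1$ iff $\sum_i\sigma_iw_i=0$.

The *gap* after a block is the absolute difference between the two loads, counting the jobs up to the end of that block. We write $[a,b]$ for a block with a leader of length $K+a$ and one follower of length $K+b$, and call it a *pair*.

### 3.1 Nearly Unit-Length Jobs

**Theorem 3.1.** *For every fixed $m\ge2$ and $0<\epsilon\le1$, the existence problem is NP-complete for games in $\mathcal G^{Pm,global}$ with $\rho\le1+\epsilon$.*

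**Proof:** We begin with two machines. Define the pairs
$$X_i=[3R,4R],\qquad Y_i=[R+v_i,0],\qquad H_1=[4R,2R],\qquad H_2=[2R-2,0].$$
The game $G_2$ has the list
$$[0,1],\quad X_1,Y_1,[0,0],\quad\dots,\quad X_\nu,Y_\nu,[0,0],\quad H_1,H_2 .$$
Let $E$ be the sum of these perturbations, and let $K=\lceil30mE/\epsilon\rceil$. This is a block game with $\rho\le1+\epsilon$.

**Claim 3.2.** *$G_2$ has a NE iff the PARTITION instance has a solution.*

**Proof:** By Claim 2.3, it suffices to consider the leaders in aligned profiles. The leader of $[a,b]$ has
$$d'=d+a-b,\qquad \alpha=\theta(d'),\qquad\beta=\theta(a-d-a^+),$$
where $a^+$ is the perturbation of the next job on its machine. In the last pair, $\beta=0$. This gives the following rule.

> $(*)$ If $a>b$, and $a$ exceeds both perturbations of the next pair, then the leader is stable iff $d\le0$.

Indeed, $d\le0$ gives $\beta=1\ge\alpha$, and $d>0$ gives $\alpha=1\ge\beta$.

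The first leader has $d=0$ and $\alpha=0$, so it is stable. Its pair leaves a gap of $1$. Assume that the gap $g$ before $X_i$ is odd and at most $1+v_1+\dots+v_{i-1}$.

- The leader of $X_i$ has $d=\pm g$. Then $d'=d-R<0$ and $a-d-a^+>3R-R-2R=0$. So $\alpha=0$ and $\beta=1$, and the leader is stable on either machine. The new gap is $R\mp g$.
- By $(*)$, the leader of $Y_i$ is stable iff it is on the less loaded machine. The gap then becomes $|v_i\pm g|$, which is odd.
- The pair $[0,0]$ leaves the gap unchanged however it is placed. By Claim 2.3(3), its leader is stable on the less loaded machine.

For every $x$, the sets $\{|x+v_i|,|x-v_i|\}$ and $\{v_i+|x|,\,|v_i-|x||\}$ are equal. By induction, the gaps that can be reached before $H_1$, with all earlier leaders stable, are exactly the numbers $g(\sigma)$.

Let $g$ be the gap before $H_1$. By $(*)$, the leader of $H_1$ is stable iff it is on the less loaded machine. The gap then becomes $2R-g$. The leader of $H_2$ has $\beta=0$, so it is stable iff $d\le0$ and $\alpha=0$. This means that $d=g-2R$ and $d'=g-2<0$, which is possible iff $g=1$. ∎

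For $m>2$, let $Q=3E$. The game $G_m$ is obtained by inserting $m-2$ *extra jobs* after every pair. A pair and its extra jobs form a *round*. In the first round, the $h$-th extra job has length $K+hQ$. All other extra jobs have length $K$. Since $K\ge10mQ/\epsilon$, we still have $\rho\le1+\epsilon$.

**Claim 3.3.** *$G_m$ has a NE iff $G_2$ has a NE.*

**Proof:** If a job of the first round shares a machine with a predecessor, it can move its starting time from at least $K$ to $0$. By Claim 2.1, the first round therefore uses $m$ distinct machines in any NE. Call the machines of the first pair *main*, and call the machine of the $h$-th extra job *extra machine $h$*.

A profile is *regular* if in every round the pair occupies both main machines, and the $h$-th extra job is on extra machine $h$.

Suppose that the rounds before round $t\ge2$ are placed regularly. After subtracting $(t-1)K$, the loads they create lie in $[0,E]$ on the main machines, and equal $hQ$ on extra machine $h$. So any two loads differ by more than $E$, except for the two main loads. Moreover, a machine that has received a job of round $t$ is more loaded, by more than $E$, than a machine that has not.

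Every job of round $t$ has $p-p_{\min}\le E$. Applying Claim 2.1 job by job shows that every NE is regular. It also shows that in a regular profile, the only migrations in rounds $t\ge2$ that can be beneficial are those of a leader between the main machines.

Before and after such a migration, the leader completes in the interval $[tK,tK+E]$. No extra job completes in this interval. So the migration is beneficial in $G_m$ iff it is beneficial in $G_2$.

Finally, the jobs of the first round are stable in every regular profile. Their lengths are strictly increasing, and the $i$-th of them starts at time $0$ and has rank $i$. After any migration, its $i-1$ predecessors still complete before it. ∎

The two claims prove Theorem 3.1. ∎

### 3.2 The LPT Policy

The hardness does not depend on an artificial priority list.

**Theorem 3.4.** *The existence problem is NP-complete on two identical machines with the LPT policy.*

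**Proof:** Let $v_0=1$ and $\ell_i=4^{\nu+1-i}$. For $i=0,\dots,\nu$, the list has three blocks of two jobs each, with lengths
$$(3\ell_iK+v_i,\ 3\ell_iK),\qquad(\ell_iK,\ \ell_iK),\qquad(\ell_iK,\ \ell_iK).$$
The list ends with the pairs $H_1,H_2$. Let $K=10E$, where $E$ is the total perturbation. The lengths are non-increasing and have polynomially many bits.

Consider an aligned profile. The leader of length $3\ell_iK+v_i$ is followed on its machine by two jobs of length $\ell_iK$. Hence $\beta\ge2>\alpha$, and this leader is stable on either machine. The next two blocks leave the gap unchanged. The gap is odd, so by Claim 2.3(3) their leaders are stable on the less loaded machine.

The gaps that can be reached before $H_1$ are therefore again the numbers $g(\sigma)$. As in Claim 3.2, the last two leaders can both be stable iff this gap is $1$. ∎

## 4 Computational Complexity - Unary Job Lengths

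The reductions above pass a single number, the gap, along the list. This may suggest that dynamic programming over the loads solves the problem in pseudo-polynomial time. Our main theorem rules out any such algorithm, under standard assumptions.

**Theorem 4.1.** *The existence problem for $\mathcal G^{P2,global}$ has no algorithm running in time $N^{O(1)}$ unless FPT = W[1]. It has no algorithm running in time $N^{o(\log N/\log\log N)}$ unless ETH fails.*

The proof uses an intermediate problem.

**Definition 4.1.** An instance of PREFIX EQUATIONS consists of integers $w_1,\dots,w_\nu$, not necessarily positive, and $k\ge1$ integer triples $(t_i,u_i,c_i)$. The indices satisfy $0\le t_1\le\dots\le t_k<u_i\le\nu$ for all $i$. A solution is a choice of signs $\sigma_1,\dots,\sigma_\nu\in\{-1,1\}$ whose prefix sums $z_t=\sum_{j\le t}\sigma_jw_j$ satisfy
$$z_{t_i}+z_{u_i}=c_i\qquad\text{for }i=1,\dots,k.$$
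The *volume* of the instance is $V=\nu+k+\sum_j|w_j|+\sum_i|c_i|$.

### 4.1 From Prefix Equations to Games

The main step shows that the total length needs to grow only by a constant factor per equation.

**Claim 4.2.** *For every instance of PREFIX EQUATIONS there is a game in $\mathcal G^{P2,global}$ with $N=O(4^kV^3)$ that has a NE iff the instance has a solution. The game can be constructed in time $(4^kV)^{O(1)}$.*

**Proof:** We construct a block game. A block is specified by its size $\ell$, its number of followers $q\le\ell$, and an integer *shift* $\delta$. Its leader has length $\ell K+\delta$. Its first $q-1$ followers have length $K$, and its last follower has length $(\ell-q+1)K-\delta$. Thus $E$ is twice the sum of the absolute shifts. We set $K=10E$.

In an aligned profile, the *sign* of a block is $+1$ if its leader is on $M_1$, and $-1$ otherwise. After blocks of total size $\Lambda$, the loads of $M_1$ and $M_2$ are $\Lambda K+e$ and $\Lambda K-e$ for some integer $e$, which we call the *offset*. A block with sign $\sigma$ changes the offset from $e$ to $e'=e+\sigma\delta$. Its leader has $d=2\sigma e$ and $d'=2\sigma e'$.

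**Switches.** A *pad* is a block with $\ell=q=1$ and $\delta=0$. It does not change the offset. If the offset is non-zero, then by Claim 2.3(3) its leader is stable on the less loaded machine.

A *switch* $S(\delta)$ is a block with $\ell=3$, $q=1$ and shift $\delta$, followed by two pads. The sign of the switch is the sign of its first block. Because of the pads, the first leader has $\beta\ge2>\alpha$, so it is stable with either sign. Thus a switch freely adds $\delta$ or $-\delta$ to the offset. It puts three jobs on each machine.

**The list.** Let $Z=10V$. Start with the *main switches*
$$S(3Z),\ S(6w_1),\ \dots,\ S(6w_\nu),$$
numbered $0,\dots,\nu$. For each $i$, insert after main switch $t_i$ the following *checker*:
$$S(6Z),\qquad \mathrm{Guard}(3c_i+1),\qquad S(4Z-5c_i),\qquad \mathrm{Guard}(-2Z-2c_i+1).$$
Checkers with the same $t_i$ appear one after another. Here $\mathrm{Guard}(\delta)$ is a single block with shift $\delta$. Its size and number of followers are defined next.

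**Guards.** Number the guards $1,\dots,2k$ in list order. The *home* of guard $h$ is $M_1$ if $h$ is odd, and $M_2$ if $h$ is even. A guard is *at home* if its leader is on that machine.

If guard $h$ belongs to checker $i$, its *window* $W_h$ consists of all the blocks after it, up to and including the last pad of main switch $u_i$. Since $t_k<u_i$, the window consists of all the later guards and of one or more whole switches.

For $h=2k,2k-1,\dots,1$, consider an aligned profile in which all guards after $h$ are at home. Let $n_h$ be the number of jobs of $W_h$ on the home of guard $h$, and let $\bar n_h$ be the number on the other machine. These numbers do not depend on the signs of the switches and pads. Give guard $h$ the parameters
$$\ell_h=\text{the total size of the blocks of }W_h,\qquad q_h=n_h+1.$$
Each machine receives from $W_h$ jobs of total size $\ell_h$, including one of size $3$. So $q_h\le\ell_h$, as required.

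A later guard $h'$ puts one job on its own home and $n_{h'}+1$ jobs on the other machine. The homes alternate, so
$$n_h-\bar n_h=n_{h+1}-n_{h+2}+\dots\pm n_{2k}.$$
Combining this with the same identity for $h+1$, we get for every $h<2k$
$$n_h-\bar n_h=n_{h+1}-(n_{h+1}-\bar n_{h+1})=\bar n_{h+1}>0.\tag{1}$$

The following claim shows that a guard compares the offset at its own position with the offset at the end of its window.

**Claim 4.3.** *Consider an aligned profile in which all guards after $h$ are at home. Let guard $h$ have sign $\sigma$ and shift $\delta$. Let $e$, $e'$ and $e^*$ be the offsets before the guard, after the guard, and after $W_h$.*

1. *If $h<2k$ and the guard is not at home, then its leader is unstable.*
2. *If the guard is at home, then its leader is stable iff*
$$\sigma e\le0,\qquad\sigma e'<0,\qquad\sigma(e+e^*)<2\delta.\tag{2}$$

**Proof:** By Claim 2.3(2), $\alpha=n_h+\theta(\sigma e')$. Let $\Lambda$ be the total size of the earlier blocks. The leader has $B=\Lambda K-\sigma e$, and so
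$$B+2p=(\Lambda+2\ell_h)K-\sigma e+2\delta.$$
The last job of $W_h$ on the leader's machine completes at time $(\Lambda+2\ell_h)K+\sigma e^*$. These two times differ by at most $3E<p_{\min}$. So each earlier successor on that machine contributes $1$ to $\beta$, and each later one contributes $0$. If $x$ jobs of $W_h$ are on the leader's machine, then
$$\beta=x-1+\theta\big(2\delta-\sigma(e+e^*)\big).$$

In part 1, $x=\bar n_h<n_h$ by (1), and hence $\beta<\alpha$. In part 2, $x=n_h$, so $\beta\le n_h\le\alpha$. By Claim 2.2, the leader is stable iff $\beta=n_h=\alpha$ and $d\le0$. These are the conditions (2). ∎

**The intended offsets.** Let $\sigma_j$ be the sign of main switch $j$, and let $z_t$ be the prefix sums defined by $\sigma_1,\dots,\sigma_\nu$. Call an aligned profile *canonical* if:

- all guards are at home;
- $\sigma_0=+1$;
- in every checker, the first switch has sign $-1$ and the second has sign $+1$.

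Write $z=z_{t_i}$ and $c=c_i$. In a canonical profile, the offset passes through checker $i$ as follows:
$$3Z+6z\ \to\ -3Z+6z\ \to\ -3Z+6z+3c+1\ \to\ Z+6z-2c+1\ \to\ 3Z+6z.$$
Every checker restores the offset, so the offset after main switch $t$ is $3Z+6z_t$. Since
$$6|z_t|+8|c_i|+1\le9V<Z\qquad\text{for all }t,i,\tag{3}$$
each of these offsets has the sign of its multiple of $Z$. In particular, they are all non-zero, and every guard satisfies the first two conditions of (2).

Both guards of checker $i$ have $e^*=3Z+6z_{u_i}$. For the first and second guard, the third condition of (2) becomes, respectively,
$$6(z_{t_i}+z_{u_i})<6c_i+2\qquad\text{and}\qquad6(z_{t_i}+z_{u_i})>6c_i-3.$$
Hence, in a canonical profile, the leaders of both guards of checker $i$ are stable iff $z_{t_i}+z_{u_i}=c_i$.

**A solution gives a NE.** Take the canonical profile with the given signs, and put the leader of every pad on the less loaded machine. All leaders are stable, so the profile is a NE by Claim 2.3(1).

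**A NE gives a solution.** A NE is aligned. By exchanging the two machines if needed, assume that guard $2k$ is at home. By Claim 4.3 and backward induction, all guards are at home and satisfy (2). It remains to show that the profile is canonical. We use (3) to determine the signs of the offsets.

By (2), the offset is at most $0$ before the first guard of a checker, and at least $0$ before the second guard.

Suppose that $\sigma_0=-1$. Then the first checker is entered with offset $-3Z+6z$. Its first switch must lead to $-9Z+6z$, since the alternative is positive. The offset before its second guard is then at most $-5Z+9V<0$, a contradiction. So $\sigma_0=+1$.

Now suppose that a checker is entered with offset $3Z+6z$. Its first switch has sign $-1$, since $9Z+6z>0$. Its second switch has sign $+1$, since otherwise the offset before the second guard is at most $-7Z+9V<0$. So the checker restores the offset. By induction the profile is canonical, and its signs solve all the equations.

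**The total length.** The switches have total size $5(\nu+2k+1)=O(V)$. If we add the guards from last to first, each one at most doubles the total size. So the blocks have total size $O(4^kV)$. Also $K=10E=O(V^2)$. Hence $N=O(4^kV^3)$. The number of jobs is at most $N$, and the construction takes time $(4^kV)^{O(1)}$. This proves Claim 4.2. ∎

### 4.2 From Constraint Satisfaction to Prefix Equations

A *binary CSP* has $\lambda\ge1$ variables over the domain $\{0,\dots,D-1\}$, and $\kappa$ constraints. Each constraint requires an ordered pair of variables to take a pair of values from a given relation.

**Claim 4.4.** *A binary CSP can be reduced, in time polynomial in $D+\kappa+\lambda$, to an instance of PREFIX EQUATIONS with $k=3\kappa+\lambda$ and $V=(D+\kappa+\lambda)^{O(1)}$.*

**Proof:** Call $w_j$ *selected* if $\sigma_j=1$. Let $y_t$ be the sum of the selected numbers among $w_1,\dots,w_t$. Since $z_t=2y_t-\sum_{j\le t}w_j$, we may write the equations in terms of $y$.

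Let $U=4D^4$ and $T=U+U^2+U^3$. The *gadget* of a relation $\mathcal R$ consists of three consecutive groups of numbers:
$$(U+a)_{0\le a<D},\qquad(U^2+Db-a)_{(a,b)\in\mathcal R},\qquad(U^3-Db)_{0\le b<D}.$$

Suppose that $x_1,x_2,x_3$ numbers are selected from the three groups, and that their sum is $T$. Then
$$(x_1-1)U+(x_2-1)U^2+(x_3-1)U^3+x_0=0,$$
where $x_0$ collects the low-order terms. We have $|x_0|\le3D^4<U$, and $|x_g-1|<U$ for $g=1,2,3$. Reducing repeatedly modulo $U$ gives $x_0=0$ and $x_1=x_2=x_3=1$.

If the selected numbers are indexed by $a'$, $(a,b)$ and $b'$, then $x_0=(a'-a)+D(b-b')$. So $a'=a$ and $b'=b$. Thus the selections with sum $T$ correspond exactly to the pairs $(a,b)\in\mathcal R$. Within the gadget, the selected sum is $U+a$ after the first group, and $U+U^2+Db$ after the second.

The sequence $w$ starts with one gadget for each of the $\kappa$ constraints. It continues with one gadget for each of the $\lambda$ variables. A variable gadget is the gadget of the equality relation with all its numbers negated. There are three kinds of equations.

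1. For every variable $j$: $\ y_0+y_u=(\kappa-j)T$, where $u$ is the end of its gadget.
2. For every constraint $i$: $\ y_t+y_\nu=(i+\kappa-\lambda)T$, where $t$ is the end of its gadget.
3. For every constraint $i$, on variables $(j_1,j_2)$, and for $g=1,2$: $\ y_t+y_u=(\kappa+i-j_g)T$. Here $t$ is the end of group $g$ in the gadget of constraint $i$, and $u$ is the end of group $g$ in the gadget of variable $j_g$.

Every first index is smaller than every second index, as Definition 4.1 requires.

Since $y_0=0$, the equations of the first two kinds hold iff every constraint gadget has selected sum $T$ and every variable gadget has selected sum $-T$. This means that each constraint selects an allowed pair and each variable selects a value.

Given this, the selected sum is $(i-1)T$ before the gadget of constraint $i$, and $(\kappa-j+1)T$ before the gadget of variable $j$. So an equation of the third kind holds iff coordinate $g$ of the pair selected by constraint $i$ equals the value of variable $j_g$. Hence the equations have a solution iff the CSP does. The bounds on $k$ and $V$ follow from the construction. ∎

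### 4.3 The Lower Bounds

We use the following known results.

- CLIQUE, parameterized by the size of the clique, is W[1]-hard [6].
- Under ETH, 3-SAT has no algorithm that is subexponential in the number of clauses [9]. Replace the occurrences of each variable by copies linked in a cycle of implications [16]. It follows that there is no $2^{o(\mu)}$ algorithm for *sparse formulas*: CNF formulas with $\mu$ literal occurrences, at most three in each clause and at most three of each variable.
- For every power of two $r\ge2$, the Beneš network is a graph with $O(r\log r)$ vertices and edges, having $r$ inputs and $r$ outputs. Every matching between inputs and outputs can be realized by vertex-disjoint paths, which can be found in polynomial time [1, 5].

**Claim 4.5** (after [5, 13])**.** *Let $r\ge2$ be a power of two, and let $\Delta=\lceil\mu/r\rceil+2$. A sparse formula can be reduced, in time $(2^\Delta r\mu)^{O(1)}$, to a binary CSP with $\kappa,\lambda=O(r\log r)$ and $D=2^\Delta$.*

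**Proof:** Greedily distribute the occurrences among the inputs of the network, at most $\Delta$ to each input, keeping the occurrences of every variable together. Distribute them in the same way among the outputs, keeping every clause together.

The occurrences are now the edges of a bipartite multigraph of maximum degree at most $\Delta$. By König's edge-coloring theorem, they can be partitioned in polynomial time into $\Delta$ matchings, which we call colors. Route each matching along vertex-disjoint paths. Every occurrence receives a path, and every vertex lies on at most one path of each color.

The CSP has a variable with domain $\{0,1\}^\Delta$ for each vertex. Bit $c$ of this variable represents the truth value of the formula variable whose occurrence has the path of color $c$ through the vertex. The constraint of an edge requires bit $c$ to agree at its endpoints whenever a path of color $c$ uses the edge.

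At an input, we require equal values for occurrences of the same variable. At an output, we require its clauses to be satisfied. Each of these conditions involves a single CSP variable, and is added to the constraint of an incident edge. Values are constant along each path, so the CSP is satisfiable iff the formula is. ∎

**Proof of Theorem 4.1:** By Claims 4.2 and 4.4, a binary CSP reduces to a game in $\mathcal G^{P2,global}$ with
$$N\le2^{O(\kappa+\lambda)}D^{O(1)}.\tag{4}$$
The running time of the reduction has the same form.

Finding a clique of size $x$ in a graph with $D$ vertices is a binary CSP with $\lambda=x$ and $\kappa=\binom x2$. By (4), a pseudo-polynomial algorithm for the existence problem would solve CLIQUE in time $2^{O(x^2)}D^{O(1)}$. This implies FPT = W[1].

Given a sparse formula, apply Claim 4.5 with $r=\Theta(\sqrt{\mu/\log\mu})$. By (4),
$$\log N=O(r\log r+\mu/r)=O\big(\sqrt{\mu\log\mu}\big).$$
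So the game is constructed in time $2^{o(\mu)}$, and $\log^2N/\log\log N=O(\mu)$. An algorithm with running time $N^{o(\log N/\log\log N)}$ would decide the formula in time $2^{o(\mu)}$, contradicting ETH. ∎

## 5 Identical Machines - Equilibrium Existence and Computation

The lengths in Claim 4.2 grow exponentially with the number of overlapping windows. We now show that such growth is unavoidable, and use this to obtain an algorithm. In this section the priority lists may depend on the machine.

**Theorem 5.1.** *For every fixed $m$ and every $G\in\mathcal G^{Pm}$, one can decide whether $G$ has a NE, and find one if it exists, in time $N^{O(1+\log\rho)}$.*

**Proof:** Fix a profile. Let $B_h(j)$ be the total length of the jobs on $M_h$ that precede $j$ in $\pi_h$. This is the starting time that $j$ has, or would have, on $M_h$. Let $A_j$ be its actual starting time, and define
$$b_j=\min_hB_h(j),\qquad I_j=[b_j,\ b_j+4p_j].$$
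By Claim 2.1, every NE satisfies
$$A_j<b_j+p_j\qquad\text{for all }j.\tag{5}$$

We show that few of the intervals $I_j$ overlap, and that the stability of $j$ depends only on a few numbers observed during $I_j$.

**Claim 5.2.** *If (5) holds, then every time $t$ lies in at most $\omega=16m(1+\lfloor\log\rho\rfloor)$ intervals $I_j$.*

**Proof:** By (5), job $j$ is processed within $I_j$. If $t\in I_j$ and $L\le p_j<2L$, then $I_j\subseteq[t-8L,t+8L]$. A machine can process at most $16$ jobs of length at least $L$ in this interval. All job lengths are covered by $1+\lfloor\log\rho\rfloor$ ranges of the form $[L,2L)$. ∎

Let $f_g(t)$ be the number of jobs that $M_g$ completes by time $t$. The *record* of a job $j$ of length $p$ contains its name and its machine. For each $h$ with $B=B_h(j)<b_j+2p$, it also contains $B$ and the values
$$f_g(t)\qquad\text{for }1\le g\le m\text{ and }t\in\{B,\ B+p-1,\ B+p,\ B+2p-1,\ B+2p\}.$$
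All these times lie in $I_j$. A record takes $O(m^2\log N)$ bits.

**Claim 5.3.** *If $A_j<b_j+p_j$, then the record of $j$ determines whether $j$ is stable.*

**Proof:** Let $F_g(t)=\frac12(f_g(t-1)+f_g(t))$. Completion times are integers, so for an integer $t$ this is the sum of $\theta(t-C_{j'})$ over the jobs $j'$ on $M_g$. Let $j$ be on $M_i$. Then $A_j=B_i(j)$ is in the record, and the rank of $j$ is $\frac12+\sum_gF_g(A_j+p)$.

Consider a migration to $M_h$, and let $B=B_h(j)$. If $B\ge b_j+2p$, then $B>A_j+p$, and the migration is not beneficial by Claim 2.1.

Otherwise, $B$ is in the record. The new completion time is $B+p>A_j$, and the new rank is
$$1+f_h(B)+\big(F_i(B+2p)-1\big)+\sum_{g\ne i,h}F_g(B+p).$$
To verify the term for $M_i$, note that the jobs before $j$ on $M_i$ stay strictly ahead of it, and the jobs behind it complete $p$ time units earlier. The subtracted $1$ is the contribution of $j$ itself to $F_i(B+2p)$. All the quantities used are determined by the record. ∎

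The following nondeterministic procedure builds a schedule from left to right. It stores the current time and the partial records of the *active* jobs. For each machine, it stores a pointer into its list, the time at which it next becomes free, and its number of completed jobs. Initially, every pointer is before the start of its list, and every machine is free.

**Algorithm 1 - Guessing and verifying a NE.** For $t=0,1,\dots,5N$, do the following.

1. Update the numbers $f_g(t)$ of completed jobs.
2. For each machine $M_i$ that becomes free at time $t$, in turn:
   - (a) Guess a job beyond its pointer and advance the pointer to that job. Alternatively, close the machine for good and advance the pointer past the end of the list.
   - (b) Every job $j$ that the pointer passes or lands on has $B_i(j)=t$. If no pointer has reached $j$ before, make $j$ active, with $b_j=t$.
   - (c) If a job $j$ was guessed, reject if it is inactive, if it has already been started, or if $t\ge b_j+p_j$. Otherwise, start it on $M_i$.
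3. Fill in the entries of the active records that refer to time $t$. Reject whenever more than $\omega$ jobs are active.
4. For each active job $j$ with $t=b_j+4p_j$, reject if $j$ was never started or if its record shows that it is unstable. Otherwise, make $j$ inactive and erase its record.

Accept if no step rejects.

Consider an accepting run. Pointers only move forward, so their positions determine whether a job has been reached. Hence every job becomes active at most once, and is started at most once. All machines therefore close by time $N$. So every job becomes active by time $N$, is started, and is tested by time $5N$.

Each machine processes its jobs in list order and without idle time. Thus the run describes a profile, and the records are correct for that profile. Step 2(c) guarantees (5), so the profile is a NE by Claim 5.3.

Conversely, consider the run that follows a given NE. In this run, job $j$ is active exactly during $I_j$. By (5) and Claims 5.2 and 5.3, the run accepts.

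A configuration of the procedure takes $O(\omega m^2\log N)$ bits. So there are $N^{O(m^3(1+\log\rho))}$ configurations. A search in the configuration graph finds an accepting run, if one exists, within the stated time. ∎

Since $\rho\le N$, the running time is at most $N^{O(\log N)}$. If the problem were strongly NP-hard for some fixed $m$, then 3-SAT would have a quasi-polynomial algorithm, contradicting ETH. Together with Theorem 4.1, this gives the following.

**Corollary 5.4.** *Assuming ETH, the existence problem for $\mathcal G^{P2,global}$ with unary job lengths is neither in P nor NP-hard.*

## 6 Conclusions and Directions for Future Work

Unless P = NP, the polynomial-time solvability of unit-length games on two identical machines does not extend to nearly equal lengths, even with a global list. For unary lengths, and assuming ETH, we determined the exponent of $N$ in the running time up to a factor of $O(\log\log N)$.

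This remaining factor comes from the size of the routing network in Claim 4.5. The same logarithmic loss appears in the known lower bounds for binary CSPs with few constraints [5, 13]. It would be interesting to know whether it can be avoided for scheduling games.

Two other questions remain open. Is the problem strongly NP-hard for a global list when the number of machines is part of the input? And does the LPT policy on two machines admit a pseudo-polynomial algorithm? The lists in Section 4 are not sorted by length, so Theorem 4.1 does not exclude one.
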